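# The Weston-Watkins Hinge Loss Has Only One Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Scott proved that the Weston-Watkins (WW) hinge loss embeds the ordered partition loss and is therefore calibrated with respect to it. We turn their calibration result into a characterization. For $k\ge4$ classes, the ordered partition loss is the *only* nontrivial discrete loss with respect to which the WW-hinge loss is calibrated, up to scaling, label-dependent constants and redundant predictions. This follows from a classification of all calibrated targets of the WW-hinge loss with arbitrary positive weights and margins, valid for every $k\ge3$. We also show that the embedding of Wang and Scott is minimal for every $k$. Finally, we construct an explicit link with the optimal linear regret constant, which is the largest odd integer not exceeding $k$.

## 1 Introduction

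Classifiers are usually trained with a convex surrogate loss and evaluated with a discrete target loss. The surrogate is *calibrated* with respect to the target if, for every distribution, driving the surrogate risk to its minimum also drives the target risk to its minimum after suitable decoding.

The multiclass support vector machine of Weston and Watkins [1] performs well in the experiments of Doğan et al. [2], although its hinge loss is not calibrated with respect to the 0-1 loss [3, 4]. Wang and Scott [5] found a target with respect to which it is calibrated, the ordered partition loss.

A surrogate can have many targets. The logistic loss, for instance, recovers the class probabilities, from which any discrete decision problem can be solved. It is therefore natural to ask what else can be decoded from WW scores. We show that for $k\ge4$ there is no other nontrivial target, and we determine the exact cost of decoding the one that exists.

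### 1.1 Related work

Ramaswamy and Agarwal [6] studied calibration with respect to general discrete losses. Finocchiaro et al. [7, 8] introduced embeddings and showed that every convex piecewise-linear surrogate embeds a discrete loss. They also showed that, for such surrogates, calibration is equivalent to indirect elicitation. Targets involving abstention were found for the Crammer-Singer hinge by Ramaswamy et al. [9] and for the Lovász hinge by Finocchiaro et al. [10].

The closest work is that of Wang and Scott [5]. Besides proving the embedding, they verified by computer that it is minimal for $k\le7$, later extended to $k\le15$. Frongillo and Waggoner [11] proved that calibrated piecewise-linear surrogates, including the WW-hinge loss, satisfy linear regret bounds. Their constant is bounded in terms of Hoffman constants and, to our knowledge, has not been evaluated for this loss.

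Several of our tools have earlier sources. Wang and Scott already used a hyperplane arrangement on whose cells the WW-hinge loss is affine. Attaching a scale factor to each edge of a polyhedron is a classical way to study Minkowski summands [12, 13]. Sign conditions on circuits describe parallel translations of arrangements; see [14]. Rounding with a common threshold is standard in discrete convex analysis [15], and links based on gaps between scores appear in [10].

### 1.2 Our contributions

Theorem 3.1 extends the embedding of [5] to arbitrary positive weights and margins, proves that it is minimal for all $k$, and classifies every calibrated target. Theorem 3.2 deduces the uniqueness of the ordered partition loss for $k\ge4$ and describes the additional targets for $k=3$. Theorem 4.2 gives the optimal regret constant. In Section 5, we use the classification to show that no choice of positive weights, positive margins and link yields calibration with respect to the 0-1 loss.

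### 1.3 Notations

Throughout, $k\ge3$, $[k]=\{1,\dots,k\}$, $\Delta^k$ is the probability simplex, and $[t]_+=\max\{0,t\}$. A vector is *positive* if all its entries are. We write $\mathbf 1_A$ for the indicator vector of $A\subseteq[k]$, with $\mathbf 1_i=\mathbf 1_{\{i\}}$ and $\mathbf 1=\mathbf 1_{[k]}$.

Our surrogates depend only on differences of scores, so we regard them also as functions on $V=\mathbb R^k/\mathbb R\mathbf 1$. When a point of $V$ needs a representative, we take the one with largest entry $0$.

### 1.4 Background

A *loss* is a map $\lambda:\mathcal R\to\mathbb R^k_+$. It is *discrete* if $\mathcal R$ is finite. For $p\in\Delta^k$, its inner risk and regret are
$$\underline\lambda(p)=\inf_{r\in\mathcal R}\langle p,\lambda(r)\rangle,\qquad \operatorname{reg}_\lambda(r,p)=\langle p,\lambda(r)\rangle-\underline\lambda(p).$$
Let $\gamma_\lambda(p)$ be the set of predictions with zero regret. We call $\lambda$ *trivial* if a single prediction lies in $\gamma_\lambda(p)$ for all $p$.

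**Definition 1.1.** Let $L:\mathbb R^k\to\mathbb R^k_+$, and let $\lambda$ be discrete.

1. $L$ is *calibrated* with respect to $\lambda$ if there is a *link* $\psi:\mathbb R^k\to\mathcal R$ such that $\inf\{\operatorname{reg}_L(v,p):\psi(v)\notin\gamma_\lambda(p)\}>0$ for every $p\in\Delta^k$.
2. $L$ *embeds* $\lambda$ if there is an injection $\varphi:\mathcal R\to\mathbb R^k$ such that $L\circ\varphi=\lambda$, and $r\in\gamma_\lambda(p)\iff\varphi(r)\in\gamma_L(p)$ for all $r$ and $p$.

**Theorem 1.2** (Finocchiaro et al. [7]). *A convex piecewise-linear loss is calibrated with respect to every discrete loss that it embeds.*

Let $\mathcal{OP}_k$ be the set of ordered partitions $\mathbf S=(S_1,\dots,S_l)$ of $[k]$ into $l\ge2$ nonempty buckets. Let $\beta(i)$ be the index of the bucket containing $i$. The *ordered partition loss* and its embedding are
$$[\ell^{\mathcal{OP}}(\mathbf S)]_i=-1+\sum_{t=1}^{\beta(i)}|S_1\cup\dots\cup S_t|,\qquad [\varphi(\mathbf S)]_i=1-\beta(i).$$
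The main theorem of [5] states that the WW-hinge loss embeds $\ell^{\mathcal{OP}}$ through $\varphi$.

We will need one topological fact.

**Theorem 1.3** (Björner et al. [16, Theorem 4.5.7]). *If a finite arrangement of hyperplanes in a real affine space has a vertex, then its bounded closed faces form a contractible polytopal complex.*

## 2 Pairwise hinge losses

Let $E=\{(i,j)\in[k]^2:i\ne j\}$, viewed as the arcs of a multigraph on $[k]$. Connectivity, trees and cycles ignore orientation. In particular, $(i,j)$ and $(j,i)$ form a cycle of length two. Fix positive *weights* $w\in\mathbb R^E$.

**Definition 2.1.** For *margins* $n\in\mathbb R^E$, define the *slacks* and the *pairwise hinge loss* by
$$s^n_{ij}(v)=n_{ij}-v_i+v_j,\qquad [L^n(v)]_i=\sum_{j\ne i}w_{ij}\,[s^n_{ij}(v)]_+ .$$
Let $\Gamma^n(p)\subseteq V$ be the set of minimizers of $\langle p,L^n(\cdot)\rangle$.

We fix positive margins $m$ and abbreviate $L=L^m$, $s=s^m$ and $\Gamma=\Gamma^m$. Other margins $n$ may have entries of any sign. The WW-hinge loss is the case $w\equiv1$, $m\equiv1$.

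**Definition 2.2.** An arc $e$ is *tight* at $v$ if $s_e(v)=0$. A *vertex* is a point of $V$ whose tight arcs connect $[k]$. Let $\mathcal V$ be the set of vertices, and let $\ell$ be the restriction of $L$ to $\mathcal V$.

Each spanning tree is tight at exactly one point of $V$, so $\ell$ is a discrete loss.

**Proposition 2.3.** *If $m\equiv1$, then $\varphi$ identifies $\mathcal{OP}_k$ with $\mathcal V$, and*
$$[\ell(\mathbf S)]_i=\sum_{j\ne i}w_{ij}[1+\beta(i)-\beta(j)]_+ .$$
*If also $w\equiv1$, then $\ell=\ell^{\mathcal{OP}}$.*

*Proof.* Tight arcs join entries that differ by exactly one. They connect $[k]$ if and only if the entries, after a common shift, fill a range of at least two consecutive integers. The formula follows by substitution. For the last claim, note that $[1+\beta(i)-\beta(j)]_+$ counts the integers $t$ with $\beta(j)\le t\le\beta(i)$. ∎

Traversing a cycle once gives a *cycle vector* $\chi\in\{0,\pm1\}^E$, equal to $1$ on arcs traversed forward and $-1$ on arcs traversed backward. Score differences cancel around a cycle, so
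$$\langle\chi,s^n(v)\rangle=\langle\chi,n\rangle\qquad\text{for all }v.\tag{1}$$

**Definition 2.4.** Write $n\preceq m$ if every cycle vector $\chi$ with $\langle\chi,m\rangle\ge0$ satisfies $\langle\chi,n\rangle\ge0$.

Since $-\chi$ is also a cycle vector, this says that each $\langle\chi,n\rangle$ is a nonnegative multiple of $\langle\chi,m\rangle$.

## 3 Main results

**Theorem 3.1.** *Let $k\ge3$, and let $w$ and $m$ be positive.*

1. *$L$ embeds $\ell$. For every $u\in\mathcal V$, there is a positive $p\in\Delta^k$ with $\Gamma(p)=\{u\}$.*
2. *$L$ is calibrated with respect to a discrete loss $\lambda$ if and only if there are $n\preceq m$ and $b\in\mathbb R^k$ such that*
$$\underline\lambda(p)=\underline L^n(p)+\langle p,b\rangle\qquad\text{for all }p\in\Delta^k.\tag{2}$$

For unit margins, the inequalities $n\preceq m$ can be solved explicitly.

**Theorem 3.2.** *Let $m\equiv1$.*

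1. *If $k\ge4$, then $L$ is calibrated with respect to a discrete loss $\lambda$ if and only if there are $a\ge0$ and $b\in\mathbb R^k$ such that*
$$\underline\lambda(p)=a\,\underline\ell(p)+\langle p,b\rangle\qquad\text{for all }p\in\Delta^k.$$
*When $a=0$, the loss $\lambda$ is trivial. When $a>0$, it takes all the distinct values $a\ell(\mathbf S)+b$ with $\mathbf S\in\mathcal{OP}_k$, and deleting its other predictions does not change $\underline\lambda$.*
2. *If $k=3$, then $n\preceq m$ if and only if $n_{ij}\le n_{ir}+n_{rj}$ for all distinct $i,j,r$.*

**Corollary 3.3.** *For every $k\ge3$, the smallest discrete loss embedded by the WW-hinge loss has $|\mathcal{OP}_k|$ predictions. For $k\ge4$, the WW-hinge loss is not calibrated with respect to any nontrivial loss with fewer predictions.*

Since $|\mathcal{OP}_k|\ge k!+2^k-2$, the second statement excludes every nontrivial loss whose predictions are labels, labels with an abstain option, sets of labels, or permutations.

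The assumption $k\ge4$ is necessary. For $k=3$ and $w\equiv1$, take $n_{12}=n_{13}=1$ and all other $n_{ij}=0$. Then Theorems 3.1 and 3.2 give calibration with respect to the loss with the four values $(2,0,0)$, $(0,1,1)$, $(1,2,0)$ and $(1,0,2)$.

The next two subsections collect the lemmas used in the proofs.

### 3.1 Cells and stationary distributions

**Lemma 3.4.** *We have $v\in\Gamma^n(p)$ if and only if there is $q\in[0,1]^E$ such that $q_e=1$ when $s^n_e(v)>0$, $q_e=0$ when $s^n_e(v)<0$, and*
$$\sum_{j\ne i}p_iw_{ij}q_{ij}=\sum_{j\ne i}p_jw_{ji}q_{ji}\qquad\text{for all }i.\tag{3}$$
*For such a $q$, if $p$ is positive, then*
$$\Gamma^n(p)=\{x:[s^n_e(x)]_+=q_es^n_e(x)\text{ for all }e\}.\tag{4}$$

*Proof.* By the sum rule for subdifferentials, the first condition says that $0$ is a subgradient of $\langle p,L^n(\cdot)\rangle$ at $v$. By (3), the sum $\sum_{(i,j)}p_iw_{ij}q_{ij}s^n_{ij}(x)$ does not depend on $x$. Hence $\langle p,L^n(x)\rangle$ is a constant plus
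$$\sum_{(i,j)\in E}p_iw_{ij}\big([s^n_{ij}(x)]_+-q_{ij}s^n_{ij}(x)\big).$$
Every term is nonnegative and vanishes at $v$, which gives (4). ∎

The hyperplanes $H_e=\{s_e=0\}$ form an arrangement in $V$. Its closed faces, which we call *cells*, are the sets
$$C(v)=\{x: s_e(x)\ge0\text{ whenever }s_e(v)\ge0,\text{ and }s_e(x)\le0\text{ whenever }s_e(v)\le0\}.$$
The zero-dimensional cells are the vertices. An *edge* is a bounded one-dimensional cell. Define the linear map $M_v:V\to\mathbb R^k$ by
$$[M_vd]_i=\sum_{j:\,s_{ij}(v)>0}w_{ij}(d_j-d_i).$$

**Lemma 3.5.** *Let $v\in V$.*

1. *$M_v$ is injective, and $L(x')-L(x)=M_v(x'-x)$ for all $x,x'\in C(v)$.*
2. *An affine function that is bounded below on $C(v)$ attains its minimum over $C(v)$ at a vertex.*
3. *If $C(v)$ is bounded, then $C(v)=\Gamma(p)$ for some positive $p\in\Delta^k$.*

*Proof.* Since $s_{ij}+s_{ji}=m_{ij}+m_{ji}>0$, at least one of two opposite slacks is always positive.

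The identity in item 1 holds because no slack changes sign on $C(v)$. Let $d$ be nonconstant, with a largest entry $d_i$ and a smallest entry $d_j$. If $s_{ij}(v)>0$, then $[M_vd]_i<0$. Otherwise $s_{ji}(v)>0$ and $[M_vd]_j>0$. So $M_v$ is injective.

For item 2, some slack takes both signs along any line in $V$. Thus the polyhedron $C(v)$ contains no line, and the minimum is attained at an extreme point. That point is a vertex. Indeed, if its tight arcs had a component $A\ne[k]$, it could be moved by $\pm\varepsilon\mathbf 1_A$ within $C(v)$.

For item 3, set $q_e=1$, $\frac12$ or $0$ according as $s_e(v)$ is positive, zero or negative. Consider the continuous-time Markov chain on $[k]$ with rates $w_{ij}q_{ij}$. If it were reducible, some nonempty proper set $A$ would satisfy $s_{ij}(v)<0<s_{ji}(v)$ for all $i\in A$ and $j\notin A$. Then $v+t\mathbf 1_A\in C(v)$ for all $t\ge0$, contradicting boundedness.

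The chain therefore has a positive stationary distribution $p$. Stationarity is exactly (3), and the right side of (4) is $C(v)$. ∎

By items 1 and 2, $\Gamma(p)$ always contains a vertex. Because $\mathcal V$ is finite, we also have
$$\emptyset\ne\Gamma(p')\cap\mathcal V\subseteq\Gamma(p)\qquad\text{for all }p'\text{ sufficiently close to }p.\tag{5}$$

### 3.2 Inner risk functions

Call $x\in V$ an *$n$-copy* of a vertex $u$ if, for each $e\in E$, the number $s^n_e(x)$ is a nonnegative multiple of $s_e(u)$.

**Lemma 3.6.** *We have $n\preceq m$ if and only if every vertex has an $n$-copy. If $x$ is an $n$-copy of a vertex $u\in\Gamma(p)$, then $x\in\Gamma^n(p)$.*

*Proof.* Suppose $n\preceq m$, and let $T$ be a spanning tree that is tight at $u$. Let $x$ solve $s^n_e(x)=0$ for all $e\in T$. For $e\notin T$, let $\chi$ be the cycle vector supported in $T\cup\{e\}$ with $\chi_e=1$. By (1),
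$$s_e(u)=\langle\chi,m\rangle,\qquad s^n_e(x)=\langle\chi,n\rangle.\tag{6}$$
So $x$ is an $n$-copy of $u$.

Conversely, take a cycle vector $\chi$. After changing its sign if necessary, pick $e$ with $\chi_e=1$. Extend the other arcs of the cycle to a spanning tree, which is tight at some vertex $u$. If $x$ is an $n$-copy of $u$, then (6) holds again. Hence $\langle\chi,n\rangle$ is a nonnegative multiple of $\langle\chi,m\rangle$.

Finally, any $q$ that certifies $u\in\Gamma(p)$ in Lemma 3.4 also certifies $x\in\Gamma^n(p)$. ∎

**Lemma 3.7.** *Let $\lambda$ be any loss. Suppose that $\underline\lambda(p')=\langle p',z\rangle$ for all $p'\in\Delta^k$ near a positive $p\in\Delta^k$. Then $\lambda(r)=z$ for every $r\in\gamma_\lambda(p)$.*

*Proof.* By homogeneity, the linear function $\langle\cdot,\lambda(r)-z\rangle$ is nonnegative on a neighborhood of $p$ in $\mathbb R^k$. It vanishes at $p$, so it is zero. ∎

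### 3.3 Proof of Theorem 3.1

Since $\Gamma(p)$ always contains a vertex, we have $\underline L=\underline\ell$ and $\gamma_\ell(p)=\Gamma(p)\cap\mathcal V$. Thus $L$ embeds $\ell$. Applying Lemma 3.5(3) to $C(u)=\{u\}$ completes item 1.

**Sufficiency of (2).** For each vertex $u$, choose an $n$-copy $x_u$ and put $z_u=L^n(x_u)+b$. By Lemma 3.6, $\underline\lambda(p)=\langle p,z_u\rangle$ whenever $u\in\Gamma(p)$. By item 1 and (5), this holds throughout a neighborhood of some positive distribution. Lemma 3.7 then gives a prediction $r_u$ with $\lambda(r_u)=z_u$.

Consequently, $u\in\gamma_\ell(p)$ implies $r_u\in\gamma_\lambda(p)$. Theorem 1.2 provides a calibrated link $\psi_0$ for $\ell$, and so $v\mapsto r_{\psi_0(v)}$ is a calibrated link for $\lambda$.

**Necessity of (2).** Let $\psi$ be a calibrated link for $\lambda$, and put $z_u=\lambda(\psi(u))$ for $u\in\mathcal V$. Calibration gives
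$$u\in\Gamma(p)\implies\langle p,z_u\rangle=\underline\lambda(p).\tag{7}$$
We recover the margins $n$ from the vectors $z_u$ in five steps.

*Step 1. For every edge $[u,u']$, there is $\tau_{uu'}\ge0$ such that*
$$z_{u'}-z_u=\tau_{uu'}\big(L(u')-L(u)\big).$$
By Lemma 3.5, the vector $g=L(u')-L(u)$ is nonzero, and some positive $p$ has $\Gamma(p)=[u,u']$. In particular, $p\in g^\perp$. If $p'\in\Delta^k\cap g^\perp$ is near $p$, then $u$ and $u'$ have equal risk, so both are optimal by (5). By (7) and homogeneity, $z_{u'}-z_u$ is orthogonal to a nonempty open subset of $g^\perp$. It is therefore a multiple of $g$.

To find the sign, choose $p''$ with $\Gamma(p'')=\{u\}$. Then $\langle p'',g\rangle>0$, while $\langle p'',z_{u'}-z_u\rangle\ge0$ by (7).

*Step 2. There are points $x_u\in V$ such that, for every edge,*
$$x_{u'}-x_u=\tau_{uu'}(u'-u).\tag{8}$$
Sum the right side of (8) around the boundary of a bounded two-dimensional cell $C(v)$. By Step 1, the image of this sum under $M_v$ is $\sum(z_{u'}-z_u)=0$. Since $M_v$ is injective, the sum is zero.

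By Theorem 1.3, the complex of bounded cells is connected and simply connected. The sum therefore vanishes along every closed path of edges. We may thus define $x_u$ by summing along any path from a fixed vertex to $u$.

*Step 3. There is $n\in\mathbb R^E$ such that $s^n_e(x_u)=0$ whenever $s_e(u)=0$.*

Let $e=(i,j)$. The arrangement induced on $H_e$ has a vertex, because $e$ extends to a spanning tree. By Theorem 1.3, the vertices on $H_e$ are connected by edges lying in $H_e$. By (8), the difference $[x_u]_i-[x_u]_j$ does not change along these edges. Let $n_{ij}$ be its common value.

*Step 4. Each $x_u$ is an $n$-copy of $u$, and hence $n\preceq m$.*

It remains to consider an arc $e=(i,j)$ with $\sigma=s_e(u)\ne0$. Take a spanning tree that is tight at $u$, and delete an arc on its path from $i$ to $j$. Let $A$ be the component containing $i$.

The remaining $k-2$ arcs are all tight exactly on the line $\{u+t\mathbf 1_A:t\in\mathbb R\}$, so this line is a union of cells. It meets $H_e$ at the vertex $u^*=u+\sigma\mathbf 1_A$. The segment from $u$ to $u^*$ is a succession of edges, each pointing in the direction $\sigma\mathbf 1_A$. By (8), $x_{u^*}-x_u=c\sigma\mathbf 1_A$ for some $c\ge0$. Step 3 now gives
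$$s^n_e(x_u)=s^n_e(x_{u^*})+c\sigma=c\,s_e(u).$$
Lemma 3.6 yields $n\preceq m$.

*Step 5. The vector $b=z_u-L^n(x_u)$ does not depend on $u$.*

Let $[u,u']=C(v)$ be an edge. By Step 4, the slacks $s^n_e(x_u)$ and $s^n_e(x_{u'})$ are both nonnegative if $s_e(v)>0$, and both nonpositive otherwise. Hence
$$L^n(x_{u'})-L^n(x_u)=M_v(x_{u'}-x_u)=\tau_{uu'}M_v(u'-u)=z_{u'}-z_u.$$
The claim follows because the edges connect all vertices.

To finish, given $p$, choose a vertex $u\in\Gamma(p)$. By (7) and Lemma 3.6,
$$\underline\lambda(p)=\langle p,L^n(x_u)+b\rangle=\underline L^n(p)+\langle p,b\rangle.\qquad∎$$

### 3.4 Proofs of Theorem 3.2 and Corollary 3.3

For $m\equiv1$, the value $\langle\chi,m\rangle$ is the number of forward arcs minus the number of backward arcs.

Let $k\ge4$ and $n\preceq m$. A cycle with two arcs of each kind has $\langle\chi,n\rangle=0$. For distinct $i,j,r,t$, two such cycles give
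$$n_{ir}-n_{it}=n_{jr}-n_{jt},\qquad n_{ir}-n_{it}=n_{tj}-n_{rj}.\tag{9}$$
By the first identity, $d_{rt}=n_{ir}-n_{it}$ does not depend on $i\notin\{r,t\}$. Put $\alpha_1=0$ and $\alpha_r=d_{r1}$ for $r\ne1$. Choosing $i\notin\{1,r,t\}$ shows that $d_{rt}=\alpha_r-\alpha_t$.

Set $\tilde n_{ij}=n_{ij}+\alpha_i-\alpha_j$. By (9), $\tilde n$ is constant along each row and each column. For arcs $(i,j)$ and $(i',j')$, choosing $r\notin\{i,i'\}$ gives
$$\tilde n_{ij}=\tilde n_{ir}=\tilde n_{i'r}=\tilde n_{i'j'}.$$
So $\tilde n$ is a constant $a$, and a cycle of length two gives $2a=n_{12}+n_{21}\ge0$.

Now $L^n(v)=L^{am}(v+\alpha)$. Moreover, $\underline L^{am}=a\underline L$, by rescaling the scores if $a>0$ and by taking $v=0$ if $a=0$. Thus $\underline L^n=a\underline\ell$. Conversely, $am\preceq m$ for every $a\ge0$. Theorem 3.1 gives the equivalence in item 1.

If $a=0$, Lemma 3.7 gives a prediction with loss vector $b$, and it is always optimal. If $a>0$, apply Lemma 3.7 near a positive distribution for which $\mathbf S$ is uniquely optimal for $\ell$. This shows that $\lambda$ takes the value $a\ell(\mathbf S)+b$. These values are distinct by Theorem 3.1(1), and they already attain $\underline\lambda$.

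For $k=3$, the cycle conditions are
$$n_{ir}+n_{rj}-n_{ij}\ge0,\qquad n_{ij}+n_{ji}\ge0,\qquad n_{ir}+n_{rj}+n_{ji}\ge0.$$
The second kind follows from the first, because
$$n_{ij}+n_{ji}=(n_{ij}+n_{jr}-n_{ir})+(n_{ji}+n_{ir}-n_{jr}).$$
The third is the sum of the first two. This proves Theorem 3.2.

For the corollary, suppose $L$ embeds $\lambda$. Given a vertex $u$, choose $p$ with $\Gamma(p)=\{u\}$. Any $r\in\gamma_\lambda(p)$ must be embedded at a representative of $u$. Hence $\lambda$ has at least $|\mathcal V|=|\mathcal{OP}_k|$ predictions, and $\ell$ attains this number. The second assertion follows from Theorem 3.2(1). ∎

## 4 The rounding link

In this section, $m\equiv1$ and $w$ is any positive weight vector. Let $\kappa$ be the largest odd integer not exceeding $k$. For a nonconstant $y\in\mathbb Z^k$, let $\Pi(y)\in\mathcal{OP}_k$ list the level sets of $y$ in decreasing order of value.

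Given $v\in\mathbb R^k$, the points $v_i\bmod1$ cut the circle $\mathbb R/\mathbb Z$ into at most $k$ open *gaps*. Suppose that all gaps are shorter than $1/\kappa$. Then $k=\kappa+1$ is even and the $k$ points are distinct. Define the *jump* of a gap of length $g$, running in the increasing direction from $v_i$ to $v_j$, as the integer $v_j-v_i-g$. The $k$ jumps sum to $-1$, so at least one is even.

**Definition 4.1.** The *rounding link* is $\psi(v)=\Pi(y)$, where $y$ is chosen as follows, with ties broken by a fixed rule.

1. If $\max v-\min v<1$, let $y=\mathbf 1_A$ with $A=\{i:v_i>(\max v+\min v)/2\}$. For constant $v$, take $A=\{1\}$.
2. Otherwise, choose a gap of length at least $1/\kappa$ if there is one, and a gap with even jump if there is not. Let $c\in\mathbb R$ represent its midpoint, and put $y_i=\lfloor v_i-c\rfloor$.

In both cases $y$ is nonconstant. The link can be computed by sorting, in $O(k\log k)$ operations.

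**Theorem 4.2.** *For all $v\in\mathbb R^k$ and $p\in\Delta^k$, the rounding link satisfies*
$$\operatorname{reg}_\ell(\psi(v),p)\le\kappa\operatorname{reg}_L(v,p).$$
*No link $\mathbb R^k\to\mathcal{OP}_k$ satisfies this inequality with a smaller constant.*

Integrating over instances shows that, for every joint distribution and score function $f$, the excess $\ell$-risk of $\psi\circ f$ is at most $\kappa$ times the excess $L$-risk of $f$. The factor $\kappa$ disappears if the link may be randomized.

**Proposition 4.3.** *For each $v$, there is a random $\mathbf S\in\mathcal{OP}_k$ with $\mathbb E\,\ell(\mathbf S)\le L(v)$ entrywise. In particular, $\mathbb E\operatorname{reg}_\ell(\mathbf S,p)\le\operatorname{reg}_L(v,p)$ for all $p$.*

Both results are proved in Appendix A.

## 5 The 0-1 loss

One might hope to make the WW-hinge loss calibrated for classification by weighting pairs of classes, changing the margins, or replacing the argmax link. Theorem 3.1 rules out every combination of these changes.

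**Theorem 5.1.** *For every $k\ge3$ and all positive $w$ and $m$, the loss $L$ is not calibrated with respect to the 0-1 loss.*

The proof is in Appendix B.

## 6 Conclusion and future work

We classified the calibrated targets of pairwise hinge losses with positive weights and margins. For the WW-hinge loss with at least four classes, the only nontrivial target is essentially the ordered partition loss, and rounding decodes it with the optimal regret constant. We do not know the optimal constant for general margins. It would also be interesting to classify the targets when calibration is required only on a restricted family of distributions.

# Appendices

## A The rounding link

We first observe that, for every nonconstant $y\in\mathbb Z^k$,
$$\ell(\Pi(y))\le L(y)\qquad\text{entrywise}.\tag{10}$$
If $y_i>y_j$, the term indexed by $(i,j)$ vanishes on both sides. If $y_i\le y_j$, the bucket indices of $\Pi(y)$ satisfy $\beta(i)-\beta(j)\le y_j-y_i$.

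**Lemma A.1.** *Let $y$ be as in Definition 4.1. For each $e\in E$, there is $\theta_e\in[0,\kappa]$ with $s_e(y)=\theta_es_e(v)$.*

*Proof.* Let $e=(i,j)$. In the first case of the definition, $s_e(v)>0$, and there are three possibilities.

- If $i\in A$ and $j\notin A$, then $s_e(y)=0$.
- If $A$ contains both or neither of $i$ and $j$, then $s_e(y)=1$ and $s_e(v)\ge\frac12$.
- If $i\notin A$ and $j\in A$, then $s_e(y)=2$ and $s_e(v)\ge1$.

Thus $0\le\theta_e\le2<\kappa$.

In the second case, let $I$ be the open interval with endpoints $v_i$ and $v_j+1$. Its length is $|I|=|s_e(v)|$. Let $N$ be the number of points of $c+\mathbb Z$ in $I$. Then
$$s_e(y)=\lfloor v_j+1-c\rfloor-\lfloor v_i-c\rfloor=N\operatorname{sgn}s_e(v),$$
so it suffices to show that $|I|\ge N/\kappa$.

Lift the gaps periodically to $\mathbb R$. Apart from finitely many points, $I$ is a union of consecutive lifted gaps, and $N$ of these are lifts of the chosen gap. If the chosen gap has length at least $1/\kappa$, we are done.

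Otherwise, all gaps are shorter than $1/\kappa$ and the chosen gap has even jump. The case $N=0$ is immediate. If $N\ge2$, then $|I|>N-1\ge N/\kappa$.

Suppose $N=1$. If $I$ were itself a lift of the chosen gap, the jump of that gap would be $-1$ when $s_e(v)>0$ and $1$ when $s_e(v)<0$. Both are odd, so $I$ contains lifts of two different gaps. Their total length exceeds $1-(k-2)/\kappa=1/\kappa$. ∎

### A.1 Proof of Theorem 4.2

**Upper bound.** Put $v'=(\kappa v-y)/(\kappa-1)$. By Lemma A.1,
$$s_e(v')=\frac{\kappa-\theta_e}{\kappa-1}\,s_e(v),$$
so both $y$ and $v'$ lie in $C(v)$. Since $L$ is affine on this cell,
$$\operatorname{reg}_L(v,p)=\frac1\kappa\operatorname{reg}_L(y,p)+\frac{\kappa-1}{\kappa}\operatorname{reg}_L(v',p)\ge\frac1\kappa\operatorname{reg}_\ell(\Pi(y),p).$$
The inequality uses (10) and $\underline L=\underline\ell$.

**Lower bound.** Write $\kappa=2h+1$, and let $v_i=2i/\kappa$ for $i\in[k]$. Consider the $\kappa$ affine functions
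$$x\mapsto1-x_{i+h}+x_i\quad(1\le i\le h+1),\qquad x\mapsto x_{i+h+1}-x_i-1\quad(1\le i\le h).$$
Their sum is identically $1$. Each is a slack up to sign and equals $1/\kappa$ at $v$, so each is nonnegative on $C(v)$. They take integer values at vertices. Hence at every vertex of $C(v)$, one of them equals $1$. By Lemma 3.5(2), the minimum of each over $C(v)$ is an integer in $[0,1/\kappa]$, and so is $0$.

The cell $C(v)$ is bounded, because $|x_i-x_{i+1}|\le1$ on it for all $i<k$. Choose a positive $p$ with $\Gamma(p)=C(v)$, and let $u$ be the vertex that an arbitrary link assigns to $v$. If $u\notin C(v)$, then $\operatorname{reg}_\ell(u,p)>0=\operatorname{reg}_L(v,p)$, and no finite constant works.

Otherwise, let $f$ be one of the functions above with $f(u)=1$. Since $M_v$ is injective, there is $\delta\in\mathbb R^k$ such that $\langle\delta,L(x)\rangle-f(x)$ is constant on $C(v)$. For small $\varepsilon>0$, normalize $p+\varepsilon\delta$ to a distribution $p'=(p+\varepsilon\delta)/Z$.

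On $C(v)$, the risk $\langle p',L(x)\rangle$ is a constant plus $\varepsilon f(x)/Z$. By (5), its global minimum is attained in $C(v)$. Hence $\operatorname{reg}_L(x,p')=\varepsilon f(x)/Z$ on $C(v)$, and
$$\operatorname{reg}_\ell(u,p')=\frac\varepsilon Z=\kappa\operatorname{reg}_L(v,p')>0.\qquad∎$$

### A.2 Proof of Proposition 4.3

Let $U$ be uniform on $[0,1)$, and put $y_i=\lfloor v_i+U\rfloor$. Each $s_e(y)$ is an integer at distance less than $1$ from $s_e(v)$, so $y\in C(v)$. Since $\mathbb Ey=v$, we have $\mathbb EL(y)=L(v)$.

Whenever $y$ is constant, replace it by $\mathbf 1_i$ with $i$ uniform on $[k]$. These vectors lie in $C(0)$ and average to $0$ in $V$, so $\mathbb EL(y)$ is unchanged. Now take $\mathbf S=\Pi(y)$ and apply (10). ∎

## B The 0-1 loss

### B.1 Proof of Theorem 5.1

Suppose that $L$ is calibrated with respect to the 0-1 loss. By Theorem 3.1, there are $n\preceq m$ and $b$ with $1-\max p=\underline L^n(p)+\langle p,b\rangle$. Put $F(x)=\mathbf 1-b-L^n(x)$. Then
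$$\max_{x\in V}\langle p,F(x)\rangle=\max p\qquad\text{for all }p\in\Delta^k,\tag{11}$$
where the maximum is attained by Lemma 3.6. Let
$$P=\Gamma^n(\mathbf 1/k)=\Big\{x:\sum_iF_i(x)=1\Big\}.$$
By (4), $P$ is a polyhedron defined by a sign condition on each slack $s^n_e$, and $F$ is affine on $P$.

We claim that $F(P)=\Delta^k$. For $x\in P$, apply (11) to the uniform distribution on $[k]\setminus\{i\}$. This gives $\sum_{j\ne i}F_j(x)\le1$, and hence $F_i(x)\ge0$. Conversely, apply Lemma 3.7 to $L^n$ at a positive distribution whose unique largest entry is the $i$-th. This gives a point $x$ with $F(x)=\mathbf 1_i$, which necessarily lies in $P$. The claim follows by convexity.

Since $\dim V=k-1$, the polyhedron $P$ is full-dimensional and $F:P\to\Delta^k$ is an affine bijection. On the interior of $P$, each slack $s^n_e$ has a constant nonzero sign. Call $e$ *active* if that sign is positive. The linear part of $F_i$ on $P$ is
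$$d\mapsto\sum_{j:\,(i,j)\text{ active}}w_{ij}(d_i-d_j).$$
The set $P\cap\{F_i=0\}$ is a facet of $P$, so it spans a hyperplane $\{s^n_e=0\}$. The linear part above is therefore a nonzero multiple of a difference of two coordinates. Thus exactly one active arc leaves each label $i$.

Because $m$ is positive and $n\preceq m$, identity (1) shows that the slacks along any directed cycle have nonnegative sum. Every directed cycle therefore contains an active arc. In particular, each of the three pairs in $\{1,2,3\}$ carries an active arc.

Only one active arc leaves each label, so each pair carries exactly one, and these three arcs form a directed triangle. The reversed triangle is then a directed cycle with no active arc, a contradiction. ∎
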